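# Attention normalizations for which one-layer transformers compute parity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines which normalizations of the attention scores prevent a one-layer transformer of fixed size from computing parity. Consider attention weights $\phi(s_i-\theta)$, where $\theta$ makes the weights sum to one and $\phi$ is analytic and increasing on its support. Parity is out of reach exactly when $\phi$ is an exponential polynomial, as it is for softmax. For every other $\phi$, parity on any number of bits is the absolute value of the sum of two scalar heads. In particular, softmax is the only member of the entmax family with this limitation. For sparsemax, two heads are necessary, and values of magnitude $n^2$ suffice.

## 1 Introduction

Kozachinskiy et al. (2026) proved that a one-layer softmax transformer of fixed size fails on $n$-bit parity once $n$ is large. Hsu (2026) made this quantitative: $h$ heads followed by a rational function of degree $p$ need $hp\ge n/4$, and a margin-dependent bound holds for ReLU networks. Exact trade-offs are now known for polynomial post-processing (Hsu and Xu, 2026) and linear post-processing (Rajaraman et al., 2026). All of these proofs write a head as a ratio of low-degree polynomials.

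Is the limitation due to having one layer, or is it due to softmax? Replacing the exponential by another positive function and dividing by the sum changes nothing, since the head is still such a ratio. But softmax can also be viewed as normalizing by a shift of the scores. This is how sparsemax (Martins and Astudillo, 2016), entmax (Peters et al., 2019; Correia et al., 2019), and other separably regularized argmax maps (Blondel et al., 2020) generalize it.

This note gives a dichotomy for normalization by a shift. If the translates of the weight function span an infinite-dimensional space, then two heads compute parity for every $n$ (Section 3). Otherwise, no layer of fixed size does (Section 4). For sparsemax, and for entmax between sparsemax and softmax, polynomially bounded parameters are enough (Section 5).

The construction uses positions as a table indexed by the number of ones. That idea comes from the multi-layer constructions of Chiang and Cholak (2022) and Kozachinskiy et al. (2026), where an earlier layer does the counting. Here the normalizing shift does it. Earlier expressivity results use sparse normalizations to imitate hard attention (Yun et al., 2020; Svete and Cotterell, 2024).

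## 2 Definitions

**Definition 1.** A *link* is a continuous function $\phi\colon(-\infty,0]\to[0,1]$ with $\phi(0)=1$ and $\lim_{t\to-\infty}\phi(t)=0$ such that, for some $t_0\in[-\infty,0)$, it vanishes for $t\le t_0$ and is real-analytic with $\phi'>0$ on $(t_0,0)$. It is *sparse* if $t_0$ is finite, and *dense* otherwise. The *normalizer* of scores $s_1,\dots,s_n$ is the unique $\theta\ge\max_i s_i$ with
$$\sum_{i=1}^n\phi(s_i-\theta)=1 .$$

The normalizer is non-decreasing in each score, and strictly increasing if $\phi$ is dense. Adding a constant to all scores adds the same constant to the normalizer.

Softmax has link $e^t$. For $\alpha\ne1$, $\alpha$-entmax has link $(1+(\alpha-1)t)_+^{1/(\alpha-1)}$, where $z_+=\max\{0,z\}$. Sparsemax is the case $\alpha=2$.

**Definition 2.** A *$\phi$-head* with value-embedding dimension $d$ is a map $A\colon\{0,1\}^n\to\mathbb R^d$ given by
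$$A(x)=\sum_{i=1}^n\phi\big(s_i-\theta\big)\,\mathsf V_i(x_i),\qquad s_i=\langle\mathsf Q(x_n),\mathsf K_i(x_i)\rangle,$$
where $\theta$ is the normalizer of the scores. The embeddings $\mathsf Q,\mathsf K_i,\mathsf V_i$ are unrestricted, so $s_i$ can be any function of $(x_n,x_i)$. For $\phi(t)=e^t$, this is the head of Hsu (2026).

**Definition 3.** A *layer* with $\phi$-heads $A_1,\dots,A_h$ and post-processing $u$ is the function $T=u(A_1+\dots+A_h)$. It *sign-represents parity* if $T(x)>0$ exactly when $x$ has an odd number of ones.

**Definition 4.** A link is an *exponential polynomial* if it equals a finite sum $\sum_kP_k(t)e^{\lambda_kt}$ on $(-\infty,0]$, with complex polynomials $P_k$ and $\lambda_k\in\mathbb C$. These sums are the solutions of non-trivial homogeneous linear differential equations with constant coefficients.

Examples are $e^t$ and $(e^t+e^{2t})/2$. An exponential polynomial extends to an entire function. This excludes every sparse link, the logistic link $2/(1+e^{-t})$, and $\alpha$-entmax for every $\alpha\neq1$.

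**Definition 5.** A set is *definable* if it is described by a first-order formula over $\mathbb R$ using real constants, $+,\times,<,\exp$, and analytic functions restricted to compact boxes. Sets $S_\omega\subseteq\mathbb R^R$, indexed by $\omega\in\mathbb R^k$, form a *definable family* if $\{(\omega,y):y\in S_\omega\}$ is definable. A family $\mathcal U=\{u_\omega\}$ of post-processing functions on $\mathbb R^d$ has *fixed size* if the sets $\{z:u_\omega(z)>0\}$ form a definable family.

For a given $d$, the rational functions of degree at most $p$ have fixed size. So do ReLU or sigmoid networks with a given architecture and arbitrary real weights.

## 3 Upper bound

**Theorem 1.** *Let $\phi$ be a link that is not an exponential polynomial. For every $n\ge2$, there are $\phi$-heads $A_1,A_2$ with value-embedding dimension $1$ such that*
$$|A_1(x)+A_2(x)|=x_1\oplus\dots\oplus x_n\qquad\text{for all }x\in\{0,1\}^n .$$

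In each head, half of the positions move the normalizer according to their bits. The other positions ignore their own bits, but their weights still respond to the normalizer. The next lemma shows that these responses can be combined into any function of the count.

**Lemma 1.** *Let $\phi$ be as in Theorem 1, and let $n\ge2m\ge2$. There are scores $a<b$ and $\sigma_1,\dots,\sigma_{n-m}$ with the following property. Let $\theta_k$ be the normalizer of the list consisting of $k$ copies of $b$, $m-k$ copies of $a$, and all the $\sigma_j$. Then every $g\colon\{0,\dots,m\}\to\mathbb R$ can be written as*
$$g(k)=c_0+\sum_{j=1}^mc_j\,\phi(\sigma_j-\theta_k).\tag{1}$$

*Proof.* First suppose that $\phi$ is sparse. Take any $a<b$, and let $\theta_m$ be the normalizer of $m$ copies of $b$. For $k=m,\dots,1$ in turn, put $\sigma_k=\theta_k+t_0$, and let $\theta_{k-1}$ be the normalizer of $k-1$ copies of $b$, $m-k+1$ copies of $a$, and $\sigma_k,\dots,\sigma_m$.

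We check by downward induction that $\theta_{k-1}<\theta_k$. The new list arises from the previous one by lowering one $b$ to $a$ and appending $\sigma_k$, which has weight zero at $\theta_k$. Its total weight at $\theta_k$ is therefore
$$1-\phi(b-\theta_k)+\phi(a-\theta_k).$$
This is less than $1$, because $a<b$ and $\phi(b-\theta_k)\ge\phi(b-\theta_m)=1/m>0$. So $\theta_{k-1}<\theta_k$.

Put $\sigma_j=\theta_0+t_0$ for $j>m$. Then $\phi(\sigma_j-\theta_k)>0$ exactly when $k<j\le m$. The scores omitted in defining $\theta_k$ thus have weight zero, so $\theta_k$ is also the normalizer of the full list. The system (1) is triangular: the equations for $k=m,m-1,\dots,0$ determine $c_0,c_m,\dots,c_1$ in turn.

Now suppose that $\phi$ is dense, and let $I=\{t<0:\phi(t)<1/n\}$. The derivatives $\phi',\dots,\phi^{(m)}$ are linearly independent on $I$. Indeed, a dependence would hold on all of $(-\infty,0)$ by analyticity, making $\phi$ an exponential polynomial. So there are $\sigma_1,\dots,\sigma_m\in I$ for which the matrix $[\phi^{(l)}(\sigma_j)]_{l,j=1}^m$ is invertible. Choose the remaining $\sigma_j$ anywhere in $I$, and choose $a<0$ with
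$$m\phi(a)=1-\sum_{j=1}^{n-m}\phi(\sigma_j)\in(0,1).$$
By continuity, there is $\varepsilon>0$ such that $[\phi^{(l)}(\sigma_j-\xi_l)]_{l,j=1}^m$ is invertible for all $\xi_1,\dots,\xi_m\in[0,\varepsilon]$. Put $b=a+\varepsilon$. Then $0=\theta_0<\dots<\theta_m\le\varepsilon$.

Suppose that $G(\theta)=c_0+\sum_{j=1}^mc_j\phi(\sigma_j-\theta)$ vanishes at these $m+1$ points. By Rolle's theorem, for each $l\in[m]$ the derivative $G^{(l)}$ vanishes at some $\xi_l\in[0,\varepsilon]$. The choice of $\varepsilon$ gives $c_1=\dots=c_m=0$, and then $c_0=0$. Hence the square system (1) is invertible. ∎

*Proof of Theorem 1.* Let $m=\lfloor n/2\rfloor$. Put $y_i=x_i$ for $i\in[2m]$, except that $y_1=x_1\oplus x_n$ when $n$ is odd. Then $y$ and $x$ have the same parity, and each $y_i$ is a function of $(x_n,x_i)$.

Given a block $B\subseteq[2m]$ of size $m$ and a function $g$, form a head from Lemma 1 as follows. A position $i\in B$ has value $c_0$, and has score $b$ if $y_i=1$ and $a$ otherwise. The $j$th position outside $B$ has score $\sigma_j$ and value $c_0+c_j$, where $c_j=0$ for $j>m$. The weights sum to one, so this head outputs $g(\sum_{i\in B}y_i)$.

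For $A_1$, take $B=\{1,\dots,m\}$ and $g(k)=\frac12(-1)^k$. For $A_2$, take $B=\{m+1,\dots,2m\}$ and $g(k)=-\frac12(-1)^k$. The sum is $0$ if the two blocks have equal parity, and $\pm1$ otherwise. ∎

**Remark 1.** Both theorems of Hsu (2026) fail for these links. Post-processing by $z^2$ computes parity with $hp=4$. The sum of the heads also lies in $[-1,1]$, and $|z|/2=\big(\frac12z_++\frac12(-z)_+\big)_+$ is a normalized ReLU network in the sense of that paper, with width $2$, depth $2$, and margin $1/4$. The proof also shows that if $m$ bits are padded with $m$ blank positions, then one head with no post-processing outputs any symmetric function exactly. For dense links, we claim no bound on the size of the values.

## 4 Lower bound

**Theorem 2.** *Let the link $\phi$ be an exponential polynomial. Fix $h$, $d$, and a fixed-size family $\mathcal U$ on $\mathbb R^d$. For all sufficiently large $n$, no layer with $h$ $\phi$-heads and post-processing from $\mathcal U$ sign-represents parity on $n$ bits.*

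The proof follows the outline of Kozachinskiy et al. (2026), who reduce a softmax layer to a fixed semialgebraic condition on boundedly many affine forms. Two things differ here. The link may contain oscillating terms, so the normalizer must first be confined to a bounded interval. Also, the resulting condition need not be semialgebraic, so bounds for polynomial threshold functions do not apply.

**Lemma 2.** *In the setting of Theorem 2, there is a definable family of sets $S_\omega\subseteq\mathbb R^R$, with $R$ and the family independent of $n$, such that the following holds. For every such layer $T$, there are a subcube of dimension $\lfloor(n-1)/2^h\rfloor$, an affine map $L$, and an index $\omega$ such that $T(x)>0\iff L(x)\in S_\omega$ on that subcube.*

*Proof.* Extend $\phi$ to $\mathbb R$ by its formula. Its translates span a finite-dimensional real vector space $E$ of analytic functions, with basis $\psi_1,\dots,\psi_r$. Give $E$ the norm $\|\psi\|=\max_{[-1,0]}|\psi|$. Every member of $E$ tends to zero at $-\infty$, so for some $C>0$ the operator $\psi\mapsto\psi(\cdot-C)$ has norm at most $1/2$. Applying it to $\phi(\cdot+t)$ and using monotonicity gives
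$$\phi(t-C)\le\tfrac12\phi(t)\qquad\text{for all }t\le0.\tag{2}$$

Fix $x_n=0$, so that each score is a function $s_i(x_i)$ of one bit. Treat the heads in turn. For the current head, sort the free positions by $\max\{s_i(0),s_i(1)\}$, and fix the top half, rounded up, at bits attaining these maxima. This leaves a subcube of the stated dimension.

Consider one head on this subcube. Let $\theta_*$ be its smallest normalizer, and for $\theta\geq\theta_*$ let $F(\theta)$ be the sum of $\phi(s_i-\theta)$ over the fixed positions. Each free position can be matched to a distinct fixed position whose score is at least both of its own. So every score that occurs is at most $\theta_*$, and by (2) the total weight at $\theta_*+C$ is at most
$$2F(\theta_*+C)\le F(\theta_*)\le1 .$$
Hence the normalizer is always $\theta_*+\eta$ with $\eta\in[0,C]$.

Expand $\phi(s-\theta_*+t)=\sum_{l=1}^rc_l(s)\psi_l(t)$, and define
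$$D_l(x)=\sum_{i=1}^nc_l(s_i(x_i)),\qquad N_l(x)=\sum_{i=1}^nc_l(s_i(x_i))\,\mathsf V_i(x_i).$$
These are affine in $x$, since each summand depends on one bit. We have
$$\sum_{l=1}^rD_l(x)\psi_l(-\eta)=1,\qquad A(x)=\sum_{l=1}^rN_l(x)\psi_l(-\eta),$$
and the first equation has exactly one solution $\eta\in[0,C]$.

Let $L(x)$ list the quantities $D_{j,l}(x)$ and $N_{j,l}(x)$ for all heads $j$, so that $R=hr(d+1)$. Let $S_\omega$ consist of the lists for which some $\eta\in[0,C]^h$ satisfies
$$\sum_lD_{j,l}\psi_l(-\eta_j)=1\ \text{ for all }j,\qquad u_\omega\Big(\sum_{j,l}N_{j,l}\psi_l(-\eta_j)\Big)>0 .$$
The $\psi_l$ are evaluated only on $[-C,0]$, so this family is definable. ∎

We use three published results.

1. The definable sets form an o-minimal structure (van den Dries and Miller, 1994). Consequently, for a definable family in $\mathbb R^R$, the boundaries $\partial S_\omega$ split into finitely many definable families of $C^1$ submanifolds of dimension less than $R$ (van den Dries, 1998, Chapters 3, 4 and 7).
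2. For every $R$ there is $\kappa$ with the following property. Every definable family in $\mathbb R^R$ splits into finitely many definable families such that any two points $y,y'$ of a member are joined, inside that member, by an arc of length at most $\kappa\|y-y'\|$ (Kurdyka and Parusiński, 2006).
3. Suppose that $m\ge R$ and that any $R$ of the vectors $w_1,\dots,w_m\in\mathbb R^R$ are linearly independent. Then, after an invertible linear change of coordinates, $\sum_i\langle\nu,w_i\rangle^2/\|w_i\|^2=m/R$ for every unit vector $\nu$ (Forster, 2002).

Call a set $\Sigma$ *$\varepsilon$-flat* if some unit vector $\nu$, its *normal*, satisfies $|\langle\nu,y-y'\rangle|\le\varepsilon\|y-y'\|$ for all $y,y'\in\Sigma$. The following is a standard consequence of the first two results.

**Lemma 3.** *For every definable family $\{S_\omega\}$ in $\mathbb R^R$ and every $\varepsilon>0$, there is $K$ such that each $\partial S_\omega$ is a union of at most $K$ sets that are $\varepsilon$-flat.*

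*Proof.* Take a finite $(\varepsilon/\kappa)$-net of the unit sphere. For each submanifold from result 1 and each $\nu$ in the net, consider the points at which the projection of $\nu$ onto the tangent space has norm at most $\varepsilon/\kappa$. These sets form finitely many definable families. They cover the boundary because every tangent space has a unit normal. Split them using result 2. Along an arc in one of the resulting pieces, $\langle\nu,\cdot\rangle$ changes by at most $\varepsilon/\kappa$ times the length. So each piece is $\varepsilon$-flat. ∎

Say that a set $S$ and an affine map $L$ *cut* the edge $\{x,x'\}$ of the cube if exactly one of $L(x),L(x')$ lies in $S$. The next lemma is related to work of Fox et al. (2023), who bound the probability that $L(x)$ lands in a definable set containing no line segment. Here we must instead control edges that cross a boundary. The final counting step is the antichain argument of Erdős (1945).

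**Lemma 4.** *For every definable family $\{S_\omega\}$ in $\mathbb R^R$, there is $n_0$ such that, for $n\ge n_0$, no member of the family and affine map $L$ cut every edge of $\{0,1\}^n$.*

*Proof.* We use induction on $R$. For $R=0$, take $n_0=1$. For $R\geq1$, enlarge the family by all invertible linear images of its members; it remains definable. Put $\delta=1/\sqrt{2R}$, and take $K$ from Lemma 3 with $\varepsilon=\delta/2$. Fix $m>2R$ so large that
$$\frac{4K}{\delta\sqrt{m/(2R)-1}}<1.\tag{3}$$
Suppose that a member $S$ and $L(x)=w_0+\sum_ix_iw_i$ cut every edge. The same is then true on every subcube.

The preimages of the $S_\omega$ under affine maps $\mathbb R^{R-1}\to\mathbb R^R$ form a definable family. By induction, the number of $w_i$ in any proper linear subspace is bounded independently of $n$. So for large $n$ we can greedily select $m$ of the $w_i$, each outside the span of any $R-1$ or fewer earlier ones. Call them $w_1,\dots,w_m$, and fix the other bits. Change coordinates as in result 3. After reordering and rescaling, $\|w_m\|=1$ and $\|w_i\|\ge1$ for all $i\in[m]$.

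For each $x\in\{0,1\}^{m-1}$, the segment from $L(x,0)$ to $L(x,1)$ meets $\partial S$. Let $\Sigma$ be one of the flat pieces of $\partial S$, with normal $\nu$, and let $X$ be the set of $x$ whose segment meets $\Sigma$. Define
$$J=\{i\in[m-1]:|\langle\nu,w_i\rangle|\ge\delta\|w_i\|\}.$$
In the sum in result 3, the terms smaller than $\delta^2$ contribute at most $m/(2R)$, and every other term is at most $1$. Hence $|J|\ge m/(2R)-1$. By complementing bits, assume that $\langle\nu,w_i\rangle>0$ for $i\in J$.

Suppose that $x,x'\in X$, and that $x'$ arises from $x$ by changing zeros to ones on a set $I\subseteq J$. Put $\ell=\sum_{i\in I}\|w_i\|\ge|I|$. Points at which the two segments meet $\Sigma$ differ by $\sum_{i\in I}w_i+\lambda w_m$ with $|\lambda|\le1$. Flatness gives
$$\delta\ell-1\le\tfrac\delta2(\ell+1),$$
so $|I|\le3/\delta$.

Thus, once the bits outside $J$ are fixed, every chain in $X$ has at most $4/\delta$ elements, and $X$ is a union of at most $4/\delta$ antichains. By Sperner's theorem, each antichain has density at most $1/\sqrt{|J|}$. So $X$ has density at most $4/(\delta\sqrt{|J|})$. By (3), the sets $X$ from the at most $K$ pieces cannot cover $\{0,1\}^{m-1}$, a contradiction. ∎

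*Proof of Theorem 2.* If $T$ sign-represents parity, then the set and affine map from Lemma 2 cut every edge of a cube of dimension $\lfloor(n-1)/2^h\rfloor$. Lemma 4 bounds this dimension. ∎

**Corollary 1.** *A fixed number of $\phi$-heads with fixed-size post-processing can sign-represent parity for arbitrarily large $n$ if and only if $\phi$ is not an exponential polynomial. For $\alpha$-entmax, this happens if and only if $\alpha\ne1$.*

**Remark 2.** Theorem 2 is qualitative and keeps $d$ fixed. For ReLU networks of bounded width and depth, the restriction on $d$ can be dropped, because the first linear map of the network can be absorbed into the values.

## 5 Sparsemax and entmax

This section bounds the parameters for $\alpha$-entmax with $1<\alpha\le2$, and shows that the number of heads in Theorem 1 is optimal for sparsemax. Put $q=1/(\alpha-1)$. After dividing the scores by $q$ and reparametrizing the normalizer, the weights are $(s_i-\theta)_+^q$, where $\theta$ is the unique real number making them sum to one. We use this form below.

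**Theorem 3.** *For sparsemax, the following hold.*

*(a) The heads in Theorem 1 can be chosen with scores in $[-1,1]$ and values in $[-n^2,n^2]$.*

*(b) For fixed $d$ and a fixed-size family $\mathcal U$, a single head with post-processing from $\mathcal U$ cannot sign-represent parity when $n$ is large.*

*Proof.* (a) Use the blocks from the proof of Theorem 1, and put
$$\theta_k=-\sum_{l=1}^k\frac1{m(m+l)}\qquad(0\le k\le m).$$
Give $i\in B$ the score $y_i/m$. Give the positions outside $B$ the scores $\theta_0,\dots,\theta_{m-1}$, and also $\theta_m$ if $n$ is odd.

If $B$ contains $k$ zeros, then the normalizer is $\theta_k$. This is clear for $k=0$. One more zero lowers the total weight at $\theta_k$ by $1/m$. Moving to $\theta_{k+1}$ restores it, since exactly $m+k+1$ weights each increase by $1/(m(m+k+1))$.

Define $c_0,\dots,c_{m-1}$ by $c_0+\dots+c_k=(-1)^{k+1}m(m+k+1)$. For $j<m$, give the outside position with score $\theta_j$ the value $\frac12+c_j$. Give all other positions the value $\frac12$. The output is
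$$\tfrac12+\sum_{j<m}c_j(\theta_j-\theta_k)_+ .$$
It equals $\frac12$ at $k=0$ and changes by $(-1)^{k+1}$ from $k$ to $k+1$, so it equals $\frac12(-1)^k$. Negate the values in the second head. Finally, $|c_j|\le m(4m-1)$, so all values have magnitude at most $4m^2\le n^2$.

(b) Suppose that one head suffices, and fix $x_n=0$. Call position $i$ *active* if $s_i>\theta$. Call a subcube *$k$-simple* if, apart from a set $Z$ of at most $k$ fixed positions, whether a position is active depends only on its own bit. On such a subcube,
$$D_0(x)-\theta D_1(x)+\sum_{i\in Z}(s_i-\theta)_+=1,\qquad A(x)=N_0(x)-\theta N_1(x)+\sum_{i\in Z}(s_i-\theta)_+\mathsf V_i(x_i).$$
Here $D_0,D_1,N_0,N_1$ are the sums of $s_i$, $1$, $s_i\mathsf V_i(x_i)$, $\mathsf V_i(x_i)$ over the active positions outside $Z$, so they are affine in $x$. The left side of the first equation is non-increasing in $\theta$ and strictly decreasing where it is positive, so the equation determines $\theta$. Treating the scores and values on $Z$ as parameters, Lemma 4 shows that every $k$-simple subcube has dimension less than some $n_0(k)$ independent of $n$.

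Each position $i<n$ has a *low* and a *high* setting, with scores $a_i\le b_i$. The normalizer is largest when all these positions are high. If one of them were inactive on that input, flipping its bit would leave the output unchanged. Hence a high position is active on every input.

Put $k=n_0(1)$ and assume $n>k+1$. Let $I$ consist of $k$ positions with the smallest $a_i$. Let $\theta'$ be the normalizer when $I$ is low and the other positions $i<n$ are high. Suppose first that $a_i\le\theta'$ for all $i\in I$. Free the positions in $I$ and keep the others high. Then $\theta\ge\theta'$ throughout, so low positions are inactive. This subcube is $1$-simple, with $Z=\{n\}$, and has dimension $n_0(1)$, a contradiction.

So $a_i>\theta'$ for some $i\in I$, and hence for all $i<n$ outside $I$. Keep $I$ low and free those other positions. Then $\theta\le\theta'$ throughout, so every free position is always active. This subcube is $(k+1)$-simple, which gives $n-1-k<n_0(k+1)$. ∎

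Sparsemax is the Euclidean projection onto the simplex, so it is $1$-Lipschitz. The construction in (a) therefore keeps a constant margin when its parameters are rounded to $O(\log n)$ bits.

**Theorem 4.** *Fix $1<\alpha<2$. For all large $n$, there are three scalar $\alpha$-entmax heads, with scores and values of magnitude $n^{O(1)}$, whose sum $z$ satisfies $z(4-z^2)\ge2$ on odd inputs and $z(4-z^2)\le-2$ on even inputs.*

*Proof.* All constants may depend on $q>1$. Let $r=\lceil q\rceil+2$ and
$$\beta(t)=\sum_{l=0}^r(-1)^l\binom rl(t-l)_+^q .$$
This function is $C^1$ and vanishes for $t\le0$. As an $r$th difference of $t^q$, it satisfies $|\beta(t)|+|\beta'(t)|=O(t^{-2})$ as $t\to\infty$. Its Laplace transform is $\Gamma(q+1)\zeta^{-q-1}(1-e^{-\zeta})^r$ for $\operatorname{Re}\zeta>0$. Letting $\zeta\to\mathrm i\pi$ and using dominated convergence,
$$\int_0^1e^{-\mathrm i\pi\rho}\sum_{l\ge0}(-1)^l\beta(l+\rho)\,d\rho=\int_0^\infty e^{-\mathrm i\pi t}\beta(t)\,dt\ne0 .$$
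So there is $\rho\in[0,1)$ with $\mu:=\sum_{l\ge0}(-1)^l\beta(l+\rho)\ne0$.

Split $[n]$ into three blocks whose sizes differ by at most one, and consider a block $B$ of size $m$. For a constant $M$, define
$$G(t)=\frac1\mu\sum_{j=0}^{m+M}(-1)^j\beta(j+\rho-t)=\sum_{j=-r}^{m+M}c_j(j+\rho-t)_+^q .$$
Both $|c_j|$ and $|G'|$ are bounded independently of $m$. For $k\in\{0,\dots,m\}$,
$$G(k)=\frac{(-1)^k}\mu\sum_{l=0}^{m+M-k}(-1)^l\beta(l+\rho),$$
which is within $1/20$ of $(-1)^k$ if $M$ is large enough.

Put $H=m^{-1/q}$ and $\delta=m^{-C}$, where $C>\max\{2,q/(q-1)\}$. Give $i\in B$ the score $H(1+m\delta x_i)$ and the value $0$. For each $j=-r,\dots,m+M$, give one position outside $B$ the score $H\delta(j+\rho)$ and the value $c_jm\delta^{-q}$. There are enough positions when $n$ is large. Give the rest the score $-1$ and the value $0$.

Suppose that $B$ contains $k$ ones. At $\theta=H\delta t$ with $|t-k|\le1$, the total weight multiplied by $m$ is
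$$(m-k)(1-\delta t)^q+k\big(1+\delta(m-t)\big)^q+\delta^q\sum_j(j+\rho-t)_+^q=m+qm\delta(k-t)+O\big(m^3\delta^2+m^{q+1}\delta^q\big).$$
The error term is $o(m\delta)$ by the choice of $C$. By the intermediate value theorem, the normalizer has $t=k+o(1)$, uniformly in $k$. The head outputs $G(t)$, which is within $1/10$ of $(-1)^k$ for large $n$.

The sum $z$ of the three heads is therefore within $3/10$ of $1$ or $-3$ on odd inputs, and within $3/10$ of $3$ or $-1$ on even inputs. The stated inequalities follow. ∎

## AI usage

This note was derived and written by Claude, an AI model.

## References

M. Blondel, A. F. T. Martins, and V. Niculae. Learning with Fenchel–Young losses. *Journal of Machine Learning Research*, 21, 2020.

D. Chiang and P. Cholak. Overcoming a theoretical limitation of self-attention. In *ACL*, 2022.

G. M. Correia, V. Niculae, and A. F. T. Martins. Adaptively sparse transformers. arXiv:1909.00015, 2019.

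L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics*, 85, 1994.

P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51, 1945.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

J. Fox, M. Kwan, and H. Spink. Geometric and o-minimal Littlewood–Offord problems. *Annals of Probability*, 51, 2023.

D. Hsu. Lower bounds for one-layer transformers that compute parity. arXiv:2605.12171, 2026.

D. Hsu and M. Xu. Attention-based representations for multi-task computation. arXiv:2608.04243, 2026.

A. Kozachinskiy, T. Steifer, and P. A. Wałęga. Parity, sensitivity, and transformers. arXiv:2602.05896, 2026.

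K. Kurdyka and A. Parusiński. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Advanced Studies in Pure Mathematics*, 43, 2006.

A. F. T. Martins and R. F. Astudillo. From softmax to sparsemax: A sparse model of attention and multi-label classification. In *ICML*, 2016.

B. Peters, V. Niculae, and A. F. T. Martins. Sparse sequence-to-sequence models. arXiv:1905.05702, 2019.

R. Rajaraman, R. Sundaram, and A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.

A. Svete and R. Cotterell. Transformers can represent $n$-gram language models. arXiv:2404.14994, 2024.

C. Yun, Y.-W. Chang, S. Bhojanapalli, A. S. Rawat, S. J. Reddi, and S. Kumar. $O(n)$ connections are expressive enough: Universal approximability of sparse transformers. arXiv:2006.04862, 2020.
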